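\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A stable metric for optimal transport]{A stable metric for optimal transport:\\ The energy distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

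\begin{document}

\begin{abstract}
We determine the Sobolev metrics in which the Kantorovich dual functional has a Lipschitz gradient. For the quadratic cost and a bounded source density in dimension $d$, this happens in $H^s$ if and only if $s\ge (d+1)/2$. The critical metric is dual to the energy distance, and the Lipschitz constant is at most the maximum of the density times the perimeter of the domain. Equivalently, the squared Wasserstein distance is strongly convex with respect to the energy distance. If the Poisson solve in the back-and-forth method is replaced by a convolution with $-|y|$, the method therefore converges with an explicit fixed step size and no assumption on the iterates. In contrast, for $d\ge2$ every fixed $\dot H^1$ step size is unstable for some smooth, nearly uniform densities.
\end{abstract}
\maketitle

\section{Introduction}

Kantorovich duality turns optimal transport into the unconstrained maximization of a concave functional $J$. The back-and-forth method of Jacobs and L\'eger \cite{JL} maximizes $J$ by combining gradient steps in the $\dot H^1$ metric with $c$-transforms. It handles very large grids, and the same approach has been used for Wasserstein gradient flows \cite{JLL} and barycenters \cite{KZZC}.

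The classical theory of gradient ascent requires a Lipschitz gradient. In $\dot H^1$ this property is known only conditionally. The ascent estimate in \cite{JL} assumes upper and lower Hessian bounds on every iterate. The $O(n^{-1/2})$ rate in \cite{KZZC} assumes that the $\dot H^1$ gradients stay bounded along the iteration. The recent paper \cite{DA} still describes the available Sobolev ascent estimates in these terms. For finitely supported targets $J$ is known to be regular \cite{KMT}, with constants that depend on the target points.

Jacobs and L\'eger argue that their metric probably cannot be weakened. In this paper we ask the opposite question: \emph{how strong must the metric be for $J$ to have a Lipschitz gradient, with no restriction on the potentials?} It is not clear that any metric will do, since $J$ is built from a pointwise minimum and its first variation can be a singular measure. We show that the answer is exactly $(d+1)/2$ derivatives in $L^2$, endpoint included. Thus $\dot H^1$ suffices on the line, while the plane needs $H^{3/2}$ and three dimensions need $H^2$.

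\subsection{Overall approach}

On the line, the Green's function of $-\Delta$ is a multiple of $-|y|$. The back-and-forth method passes to higher dimensions by keeping the operator. We keep the kernel instead. Its quadratic form on signed measures of total mass zero,
\[
\cE(m)=-\iint |y-y'|\,dm(y)\,dm(y'),
\]
is the energy distance of statistics \cite{SR}. Let $\mu$ be a bounded density on a convex body $\Om$, let $\nu$ be any target, and let $T_\phi$ be the map induced by a continuous potential $\phi$. Our main estimate (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:intro}
\cE(\nu-T_{\phi\,\#}\mu)\le 2\,\norm{\mu}_\infty\,|\partial\Om|\,\big(\max J-J(\phi)\big).
\end{equation}
By duality, it says that $J$ has a Lipschitz gradient in the Hilbert space with kernel $-|y-y'|$. For a uniform density the constant is optimal within a factor $1.71$, for every convex body in every dimension.

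The idea of the proof is as follows. The energy distance is an average, over all half-spaces, of the squared discrepancy in mass. Since $T_\phi$ is monotone, the preimage of a half-space lies on one side of a graph. This graph may be very rough, but shifting it by $\lambda$ along its axis sweeps out a mass of at most $C\lambda$. Hence correcting a discrepancy $M$ involves points at distance of order $M$ from the graph, and contributes order $M^2$ to the duality gap.

Estimate \eqref{eq:intro} gives both conclusions of the ascent proposition of \cite{JL}, in the new metric and without its Hessian hypotheses. It also allows acceleration. In the plane we obtain a duality gap of $O(n^{-2}\log n)$ after $n$ steps, uniformly over all targets in a bounded set (Theorem~\ref{thm:rates}). In the other direction, no weaker Sobolev metric works (Theorem~\ref{thm:threshold}), and the failure is visible in the algorithm even for bounded densities (Theorem~\ref{thm:unstable}).

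Let us mention the closest related estimates. Bounds on the distance between a plan and a \emph{Lipschitz} optimal map in terms of the duality gap appear in \cite{Gigli,LN}. Without regularity of the map, Carlier, Delalande and M\'erigot \cite{CDM} proved a strong convexity inequality for $W_2^2(\mu,\cdot)$ with remainder $W_2^6$, for densities bounded above and below on a suitable support. Our remainder is the square of a Hilbert norm, which is what gradient methods need, and we use no lower bound on $\mu$. The stability theory of potentials \cite{DM,LM} bounds the curvature of $-J$ from below, whereas we bound it from above. Restricting convex potentials to lines is a device used in \cite{DM}, and the half-space formula for $\cE$ is classical \cite{BF}. Kernel gradient steps were applied to the entropic dual problem in \cite{GCPB}.

\subsection{Future work and paper outline}

Our results concern worst-case guarantees. We have run no experiments, and on regular problems we expect $\dot H^1$ steps to be faster than the ones proposed here. It would be interesting to combine the two metrics adaptively, to decide whether the rates in Theorem~\ref{thm:rates} are optimal, and to reach the endpoint for power costs in Theorem~\ref{thm:costs}.

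Section~\ref{sec:background} collects background material. Section~\ref{sec:main} states the smoothness theorem, its optimality, and its extension to other costs. Section~\ref{sec:algo} gives the consequences for algorithms. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Optimal transport and the $c$-transform}

Throughout, $\Om\subset\R^d$ is a compact convex set with nonempty interior, volume $|\Om|$ and perimeter $|\partial\Om|$ (equal to $2$ if $d=1$). The source $\mu$ is a probability density on $\Om$. The target $\nu$ is a probability measure on a compact set $Y\subset\R^d$. The case $Y=\Om$ is the setting of \cite{JL}, and finite $Y$ is the semi-discrete setting. Except in Section~\ref{ssec:costs}, the cost is $c(x,y)=\frac12|y-x|^2$.

For continuous $\phi\colon Y\to\R$ and $\psi\colon\Om\to\R$, let
\[
\phi^c(x)=\min_{y\in Y}\,c(x,y)-\phi(y),\qquad \psi^c(y)=\min_{x\in\Om}\,c(x,y)-\psi(x).
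\]
A potential of the form $\psi^c$ is called $c$-concave. The dual functional is
\[
J(\phi)=\int\phi\,d\nu+\int\phi^c\,d\mu .
\]

\begin{lemma}[see \cite{GM,San}]\label{lem:standard}
Let $\phi$ and $u$ be continuous on $Y$.
\begin{enumerate}[(i)]
\item For almost every $x$, the minimum defining $\phi^c(x)$ is attained at a unique point $T_\phi(x)$. We write $\rho_\phi=T_{\phi\,\#}\mu$.
\item $J$ is concave, and $\frac{d}{dt}J(\phi+tu)\big|_{t=0}=\int u\,d(\nu-\rho_\phi)$.
\item $J$ has a $c$-concave maximizer $\phi_*$. Moreover $J(\phi_*)=\frac12W_2^2(\mu,\nu)$, and $T_{\phi_*}$ is the optimal map from $\mu$ to $\nu$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) do not require $c$-concavity, since the minimizer is unique wherever the Lipschitz function $\phi^c$ is differentiable. They hold for every cost $h(y-x)$ with $h$ strictly convex and $C^1$. We set $\gap(\phi)=J(\phi_*)-J(\phi)$.

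We will often describe a potential $\phi$ through the functions
\begin{equation}\label{eq:legendre}
\xi(y)=\tfrac12|y|^2-\phi(y),\qquad f(x)=\tfrac12|x|^2-\phi^c(x)=\max_{y\in Y}\,x\cdot y-\xi(y).
\end{equation}
The function $f$ is convex on $\R^d$ and $T_\phi=\nabla f$. Conversely, suppose that a convex function $f$ has a subgradient in $Y$ at each point of $\Om$. Then $\xi(y)=\max_{x\in\Om}x\cdot y-f(x)$ defines a $c$-concave potential for which \eqref{eq:legendre} holds on $\Om$. We call it the potential generated by $f$.

\subsection{Gradient ascent}

The error in the first-order expansion of $J$ is the Bregman divergence
\[
B(\phi|\hat\phi)=J(\hat\phi)+\int(\phi-\hat\phi)\,d(\nu-\rho_{\hat\phi})-J(\phi)\ge0 .
\]
It does not depend on $\nu$.

\begin{definition}
We say that $J$ is \emph{$L$-smooth} for a seminorm $\norm{\cdot}$ if
$B(\phi+u|\phi)\le\frac L2\norm{u}^2$
for all continuous $\phi$ and $u$. We say that $J$ is \emph{smooth} if this holds for some finite $L$.
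\end{definition}

If the seminorm is defined for functions on $\R^d$, then $u$ is such a function and we restrict it to $Y$ on the left side. In a Hilbert space, $L$-smoothness is the sufficient condition for ascent isolated in \cite[Section~3.1]{JL}. It gives
\begin{equation}\label{eq:ascent}
J\big(\phi+\sigma\nabla J(\phi)\big)\ge J(\phi)+\tfrac\sigma2\norm{\nabla J(\phi)}^2\qquad\text{for }0<\sigma\le 1/L .
\end{equation}

\subsection{The energy distance}

Let $de$ be the rotation-invariant measure on the unit sphere normalized by $\int|e\cdot z|\,de=|z|$, and let $\kappa_d$ be its total mass. For a signed measure $m$ on $Y$ of total mass zero, put $M(e,t)=m\{y:y\cdot e>t\}$. The identity $|a-b|=\int(1_{a>t}-1_{b>t})^2\,dt$ and Plancherel's theorem give the classical formulas \cite{BF,SR}
\begin{equation}\label{eq:slice}
\cE(m)=2\iint M(e,t)^2\,dt\,de=c_d\int_{\R^d}\frac{|\hat m(k)|^2}{|k|^{d+1}}\,dk .
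\end{equation}
So $\cE$ is a positive definite quadratic form. Its dual seminorm is
\[
\norm{u}_\cH=\sup\Big\{\int u\,dm:\ m(Y)=0,\ \cE(m)\le1\Big\}.
\]
The continuous functions on $Y$ with $\norm u_\cH<\infty$, modulo constants, form a Hilbert space $\cH$. Its Riesz map is
\[
Km(y)=-\int|y-y'|\,dm(y'),\qquad \langle Km,u\rangle_\cH=\int u\,dm,\qquad \norm{Km}_\cH^2=\cE(m).
\]
In particular $\nabla_\cH J(\phi)=K(\nu-\rho_\phi)$ is a Lipschitz function, however singular $\nu$ and $\rho_\phi$ are. By \eqref{eq:slice} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sobolev}
\norm{u}_\cH\le C_d\norm{u}_{H^{(d+1)/2}(\R^d)} .
\end{equation}

\section{The energy metric}\label{sec:main}

\subsection{Smoothness of the dual functional}

The smoothness constant is governed by the shadows of the source density,
\[
S_e(\mu)=\int_{e^\perp}\esssup_{r\in\R}\mu(x'+re)\,dx',\qquad L(\mu)=2\int S_e(\mu)\,de .
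\]
The projection of $\Om$ on $e^\perp$ has area $\frac12\int_{\partial\Om}|\mathbf n\cdot e|$, where $\mathbf n$ is the unit normal. Therefore
\[
L(\mu)\le\norm{\mu}_\infty|\partial\Om|,
\]
with equality when $\mu$ is uniform on $\Om$. Similarly, $L(\mu)\le\int|\nabla\mu|$ when $\mu\in W^{1,1}(\R^d)$.

\begin{theorem}\label{thm:main}
Suppose that $L=L(\mu)<\infty$, and let $\phi,\hat\phi$ be continuous on $Y$.
\begin{enumerate}[(i)]
\item For every target $\nu$ we have $\cE(\nu-\rho_\phi)\le2L\gap(\phi)$.
\item $J$ is $L$-smooth in $\cH$. More precisely,
\[
\frac1{2L}\,\cE(\rho_\phi-\rho_{\hat\phi})\le B(\phi|\hat\phi)\le\frac L2\,\norm{\phi-\hat\phi}_\cH^2 .
\]
\item If $\mu$ is uniform on $\Om$ and $Y$ has nonempty interior, then $J$ is not $L'$-smooth in $\cH$ for any $L'<(2-\sqrt2)L$.
\end{enumerate}
\end{theorem}

The proof also controls the transport map:
\begin{equation}\label{eq:maps}
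\norm{T_\phi-T_{\phi_*}}_{L^1(\mu)}^2\le2\kappa_d\,L\,\diam(Y)\,\gap(\phi).
\end{equation}
We record this by-product so that rates for the gap can be read as rates for the maps, and we claim no priority for it.

On the primal side, Theorem~\ref{thm:main} takes the following form.

\begin{cor}\label{cor:convex}
Let $\rho_0,\rho_1$ be compactly supported probability measures, and let $\rho_t=(1-t)\rho_0+t\rho_1$ with $0\le t\le1$. Then
\[
W_2^2(\mu,\rho_t)\le(1-t)W_2^2(\mu,\rho_0)+tW_2^2(\mu,\rho_1)-\frac{t(1-t)}{L(\mu)}\,\cE(\rho_1-\rho_0).
\]
Equivalently, $\rho\mapsto W_2^2(\mu,\rho)+L(\mu)^{-1}\iint|y-y'|\,d\rho\,d\rho$ is convex.
\end{cor}

\begin{remark}
If $\mu$ is uniform on $[0,1]$, a computation with quantile functions shows that this functional is affine. So the corollary extends a one-dimensional identity.
\end{remark}

\begin{remark}
Two consequences are immediate. First, if $\bar\rho$ minimizes the barycenter functional $V=\sum_i\lambda_iW_2^2(\mu_i,\cdot)$, then
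\[
V(\rho)-V(\bar\rho)\ge\Big(\sum_i\frac{\lambda_i}{L(\mu_i)}\Big)\,\cE(\rho-\bar\rho).
\]
Second, suppose that an interaction kernel $W$ satisfies $\iint W\,dm\,dm\ge-\Lambda\,\cE(m)$ for all $m$ of mass zero. Then the implicit Euler functional $\frac1{2\tau}W_2^2(\mu,\rho)+\frac12\iint W\,d\rho\,d\rho$ is convex in $\rho$ as soon as $\tau\Lambda L(\mu)\le1$, even if the interaction energy is concave.
\end{remark}

\subsection{Weaker metrics}

Given a nondecreasing weight $w\colon[0,\infty)\to(0,\infty)$, let $\norm u_w^2=\int w(|k|)\,|\hat u(k)|^2\,dk$. Among these norms, the one in \eqref{eq:sobolev} is the weakest that works.

\begin{theorem}\label{thm:threshold}
Let $Y=\Om$ and let $\mu$ be any bounded density. Then $J$ is smooth for $\norm\cdot_w$ if and only if $\inf_{R\ge1}R^{-d-1}w(R)>0$. In particular, $J$ is smooth in $H^s(\R^d)$ if and only if $s\ge(d+1)/2$.
\end{theorem}

Smoothness is only a sufficient condition for ascent, and the obstruction in Theorem~\ref{thm:threshold} comes from potentials with atomic $\rho_\phi$. One might hope that bounded densities, or the alternation between the two dual problems, would remove it. The next result shows that they do not. Recall that an iteration of the back-and-forth method has the form
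\begin{equation}\label{eq:bfm}
\begin{aligned}
\phi_{n+\frac12}&=\phi_n+\sigma\,\mathcal R(\nu-T_{\phi_n\#}\mu), & \psi_{n+\frac12}&=(\phi_{n+\frac12})^c,\\
\psi_{n+1}&=\psi_{n+\frac12}+\sigma\,\mathcal R(\mu-T_{\psi_{n+1/2}\#}\nu),\qquad & \phi_{n+1}&=(\psi_{n+1})^c .
\end{aligned}
\end{equation}
Here $T_\psi(y)$ is the minimizer defining $\psi^c(y)$. In \cite{JL}, the operator $\mathcal R$ is $(-\Delta)^{-1}$ with Neumann boundary conditions.

\begin{theorem}\label{thm:unstable}
Let $\Om=Y=[0,1]^d$ and fix any $\sigma>0$.
\begin{enumerate}[(i)]
\item Let $0\le s<(d+1)/2$. There are densities $\mu,\nu\le2^d$ and a $c$-concave $\phi$, with $\nu-\rho_\phi\in C_c^\infty$, such that the $H^s$ gradient step decreases $J$:
\[
J\big(\phi+\sigma(1-\Delta)^{-s}(\nu-\rho_\phi)\big)<J(\phi).
\]
\item Let $d\ge2$, $\mu\equiv1$ and $\eta,\Gamma>0$. There is a smooth density $\nu$ with $|\nu-1|\le\eta$ that has the following property. Every $C^\infty$ neighborhood of $\phi_*$ contains a $c$-concave $\phi_0$ for which \eqref{eq:bfm}, with $\mathcal R=(-\Delta)^{-1}$, gives
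\[
\gap(\phi_1)>\Gamma\gap(\phi_0)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
So no $\dot H^1$ step size that depends only on upper and lower density bounds is stable. This does not contradict the experiments in \cite{JL}, where $\sigma$ is adapted along the iteration. We also make no claim about the particular orbit that starts from $\phi_0=0$.
\end{remark}

\subsection{General costs}\label{ssec:costs}

For other costs, $T_\phi$ is no longer monotone along lines. A second argument, which views the Hessian of $J$ as the energy of a network of springs, gives the following result. Parts (ii) and (iii) cover the power costs used in \cite{JL}.

\begin{theorem}\label{thm:costs}
Let $\mu$ be bounded and let $c(x,y)=h(y-x)$.
\begin{enumerate}[(i)]
\item If $h\in C^3(\R^d)$ and $D^2h>0$, then $J$ is smooth in $\cH$.
\item If $h(z)=\sum_a|z_a|^{p_a}/p_a$ with $1<p_a\le2$ for all $a$, then $J$ is smooth in $H^s(\R^d)$ for every $s>(d+1)/2$.
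\item If instead some $p_a>2$ and $Y=\Om$, then $J$ is not smooth for any seminorm that is finite on the linear functions of $Y$.
\end{enumerate}
In (i) and (ii), the constant depends on $Y$ only through a ball containing it.
\end{theorem}

\section{Step sizes and convergence}\label{sec:algo}

\subsection{Step sizes}

We return to the quadratic cost. In the energy metric the step size can be read off from the source density.

\begin{prop}\label{prop:ascent}
Let $0<\sigma\le1/L(\mu)$, let $\phi$ be continuous, and set $\phi'=\phi+\sigma K(\nu-\rho_\phi)$. Then
\begin{align*}
J(\phi')-J(\phi)&\ge\tfrac\sigma2\,\cE(\nu-\rho_\phi),\\
\cE(\nu-\rho_{\phi'})-\cE(\nu-\rho_\phi)&\le-\cE(\rho_{\phi'}-\rho_\phi).
\end{align*}
Consequently, after $n$ such steps, $\cE(\nu-\rho_{\phi_n})\le2\gap(\phi_0)/(\sigma(n+1))$.
\end{prop}

On the unit cube one can take $\sigma=1/(2d\norm\mu_\infty)$, whatever the target. On a regular grid $K$ is a discrete convolution. It can be applied with a zero-padded FFT, at the same order of cost as a Poisson solve.

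Theorem~\ref{thm:main} also determines the smoothness constant of the original metric on a grid. The step size that it guarantees is of the order of the mesh width to the power $d-1$.

\begin{prop}\label{prop:grid}
Let $\Om=[0,1]^d$, $\mu\equiv1$ and $Y=\Om\cap N^{-1}\mathbb Z^d$. Let $\norm u_N^2=N^{2-d}\sum(u(y)-u(y'))^2$, the sum running over the edges of the grid. The least $L$ for which $J$ is $L$-smooth for $\norm\cdot_N$ lies between $c_dN^{d-1}$ and $C_dN^{d-1}$.
\end{prop}

\subsection{Back-and-forth and accelerated updates}

We consider two schemes. The first is \eqref{eq:bfm} with $\mathcal R=K$. The second is Nesterov's accelerated method, in the form given in \cite{AT}. It starts from $\phi_0=z_0=0$ and, with $\theta_n=2/(n+2)$, iterates
\begin{equation}\label{eq:acc}
\begin{aligned}
\bar\phi_n&=(1-\theta_n)\phi_n+\theta_nz_n,\\
z_{n+1}&=z_n+\tfrac{\sigma(n+1)}2\,K(\nu-\rho_{\bar\phi_n}),\\
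\phi_{n+1}&=(1-\theta_n)\phi_n+\theta_nz_{n+1}.
\end{aligned}
\end{equation}
The textbook rates do not apply directly, because $\phi_*$ need not belong to $\cH$. However, semiconcave functions have almost $3/2$ derivatives in $L^2$, so in the plane only a logarithm is lost. Put $\beta=2$ if $\nu$ has a bounded density and $\beta=1$ for a general $\nu$, and let
\[
r(n)=\begin{cases}n^{-1}&\text{if }d=1,\\ n^{-1}\log n&\text{if }d=2,\\ n^{-\beta/(\beta+d-2)}&\text{if }d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:rates}
Let $0<\sigma\le1/L(\mu)$. The following bounds hold for $n\ge2$.
\begin{enumerate}[(i)]
\item If the $\phi_k$ are $c$-concave and $J(\phi_{k+1})\ge J\big(\phi_k+\sigma K(\nu-\rho_{\phi_k})\big)$ for all $k$, then $\gap(\phi_n)\le C\,r(n)$.
\item Let $Y=\Om$ and $\sigma\le\big(|\partial\Om|\max(\norm\mu_\infty,\norm\nu_\infty)\big)^{-1}$. Then (i) applies to the back-and-forth method \eqref{eq:bfm} with $\mathcal R=K$, from any $c$-concave $\phi_0$.
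\item The scheme \eqref{eq:acc} satisfies $\gap(\phi_n)\le C\,r(n^2)$.
\end{enumerate}
The constant $C$ depends only on $d$, $\sigma$, a ball containing $\Om\cup Y$, and, when $\beta=2$, on $\norm\nu_\infty$.
\end{theorem}

\begin{remark}
Part (i) allows any other update, for instance an $\dot H^1$ iteration, to be used whenever it does at least as well as the energy step. Part (iii) gives a gap of $O(n^{-2}\log n)$ for planar semi-discrete problems, independently of the number, positions and masses of the target points.
\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of \eqref{eq:maps}]
Let $\xi$ and $f$ be as in \eqref{eq:legendre}, and set
\[
D(x,y)=f(x)+\xi(y)-x\cdot y=c(x,y)-\phi^c(x)-\phi(y)\ge0 .
\]
For every coupling $\pi$ of $\mu$ and $\nu$ we have $\int D\,d\pi\ge\gap(\phi)$, with equality for the optimal coupling. In Steps 1 and 2, $\pi$ is the optimal coupling.

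\textbf{Step 1: a pointwise bound.} Fix a unit vector $e$ and write $x=x'+re$ with $x'\perp e$. Let $g(r)=f(x'+re)$, let $g'$ be its right derivative, and define
\[
\alpha(x',t)=\inf\{r:g'(r)>t\}\in[-\infty,\infty].
\]
For almost every $x$ we have $g'(r)=T_\phi(x)\cdot e$. Let $y\in Y$ and $b=y\cdot e$. Since $\xi(y)\ge(x'+r_1e)\cdot y-g(r_1)$ for every $r_1\in\R$,
\[
D(x,y)\ge\sup_{r_1}\int_r^{r_1}\big(b-g'(s)\big)\,ds .
\]
If $b\ge g'(r)$, the monotonicity of $g'$ and Tonelli's theorem give
\[
D(x,y)\ge\int_r^\infty\big(b-g'(s)\big)_+\,ds=\int_{g'(r)}^b\big(\alpha(x',t)-r\big)\,dt .
\]
If $b<g'(r)$, we get in the same way
\[
D(x,y)\ge\int_{-\infty}^r\big(g'(s)-b\big)_+\,ds=\int_b^{g'(r)}\big(r-\alpha(x',t)\big)\,dt .
\]
Introduce the sets
\[
A_t^+=\{(x,y):T_\phi(x)\cdot e\le t<y\cdot e\},\qquad A_t^-=\{(x,y):y\cdot e\le t<T_\phi(x)\cdot e\}.
\]
Then $\pm(\alpha(x',t)-r)\ge0$ on $A_t^\pm$, and integrating against $\pi$ yields
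\begin{equation}\label{eq:step1}
\gap(\phi)\ge\int_\R\int_{A_t^+\cup A_t^-}|\alpha(x',t)-r|\,d\pi\,dt .
\end{equation}

\textbf{Step 2: proof of (i) and \eqref{eq:maps}.} For $\lambda>0$, the set $\{x:0\le\pm(\alpha(x',t)-r)\le\lambda\}$ meets each line parallel to $e$ in a set of length at most $\lambda$. So its $\mu$-measure is at most $S_e\lambda$, where $S_e=S_e(\mu)$. The first marginal of $\pi$ is $\mu$, hence by the layer-cake formula
\[
\int_{A_t^\pm}|\alpha-r|\,d\pi\ge\int_0^\infty\big(\pi(A_t^\pm)-S_e\lambda\big)_+\,d\lambda=\frac{\pi(A_t^\pm)^2}{2S_e}.
\]
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\int_\R\big(\pi(A_t^+)^2+\pi(A_t^-)^2\big)\,dt\le2S_e\gap(\phi).
\end{equation}
For $m=\nu-\rho_\phi$ we have $M(e,t)=\pi(A_t^+)-\pi(A_t^-)$, so $M(e,t)^2$ is at most the integrand in \eqref{eq:step2}. Integrating in $e$ and using \eqref{eq:slice} proves (i).

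The sets $A_t^\pm$ are empty for $t$ outside an interval of length $\diam Y$. Therefore
\[
\int|(y-T_\phi(x))\cdot e|\,d\pi=\int_\R\big(\pi(A_t^+)+\pi(A_t^-)\big)\,dt\le\big(4\diam(Y)\,S_e\gap(\phi)\big)^{1/2}.
\]
Integrating in $e$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:maps}.

\textbf{Step 3: proof of (ii).} Since $B$ does not depend on the target, we may take $\nu=\rho_{\hat\phi}$. Then $\hat\phi$ maximizes $J$ and $B(\phi|\hat\phi)=\gap(\phi)$, so the lower bound is (i). Next, let $E=\cE(\rho_\phi-\rho_{\hat\phi})$. By the definition of $B$,
\begin{equation}\label{eq:sum}
B(\phi|\hat\phi)+B(\hat\phi|\phi)=\int(\phi-\hat\phi)\,d(\rho_\phi-\rho_{\hat\phi}).
\end{equation}
Applying the lower bound to $B(\hat\phi|\phi)$, we find
\[
B(\phi|\hat\phi)\le\norm{\phi-\hat\phi}_\cH\sqrt E-\frac E{2L}\le\frac L2\norm{\phi-\hat\phi}_\cH^2 .
\]

\textbf{Step 4: proof of (iii).} If $J$ is $L'$-smooth, then \eqref{eq:ascent} gives $\cE(\nu-\rho_\phi)\le2L'\gap(\phi)$ for all $\nu$ and $\phi$. Choose a closed ball in $Y$, with center $a$ and radius $\eps$, and a convex body $\Om'$ in the interior of $\Om$. Let $\phi$ be generated by
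\[
f(x)=a\cdot x+\eps\dist(x,\Om').
\]
Then $\xi(a)=0$, so $D(x,a)=\eps\dist(x,\Om')$ on $\Om$. Let $\Sigma=\{0<\dist(\cdot,\Om')\le t\}$. Let $\nu$ be the image of $\mu$ under the map that equals $a$ on $\Sigma$ and $\nabla f$ elsewhere. Using this map as a coupling, and writing $\ell=|\partial\Om'|/|\Om|$, Steiner's formula gives
\[
\gap(\phi)\le\eps\int_\Sigma\dist(x,\Om')\,d\mu=\tfrac12\eps\ell t^2+O(t^3),\qquad\mu(\Sigma)=\ell t+O(t^2).
\]
On the other hand, $\rho_\phi-\nu=\mu(\Sigma)(\gamma-\delta_a)$ for a probability measure $\gamma$ on the sphere $|y-a|=\eps$. Since $\iint|y-y'|^2\,d\gamma\,d\gamma\le2\eps^2$,
\[
\cE(\gamma-\delta_a)=2\eps-\iint|y-y'|\,d\gamma\,d\gamma\ge(2-\sqrt2)\eps .
\]
Letting $t\to0$ gives $L'\ge(2-\sqrt2)\ell$. Finally, let $\Om'$ increase to $\Om$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $Y$ contain both supports, and let $\phi$ be optimal for the target $\rho_t$, so that $\rho_\phi=\rho_t$. By Theorem~\ref{thm:main}(i), for $i=0,1$,
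\[
\tfrac12W_2^2(\mu,\rho_i)\ge\int\phi\,d\rho_i+\int\phi^c\,d\mu+\frac1{2L}\,\cE(\rho_i-\rho_t).
\]
Add these inequalities with weights $1-t$ and $t$, and use $(1-t)t^2+t(1-t)^2=t(1-t)$.
\end{proof}

The necessity of $(d+1)/2$ derivatives comes from potentials that send all the mass to two points.

\begin{lemma}\label{lem:two}
If $J$ is $L$-smooth for a seminorm $\norm\cdot$, then for all $a,b\in Y$ and all continuous $u$,
\[
|u(b)-u(a)|^2\le L\diam(\Om)\,|b-a|\,\norm u^2 .
\]
\end{lemma}

\begin{proof}
Let $a\ne b$, $e=(b-a)/|b-a|$ and $\tau\in\R$. Put $z(x)=|b-a|(x\cdot e-\tau)$, and let $\phi$ be generated by $f(x)=a\cdot x+z(x)_+$. Then $\xi(a)\le0$ and $\xi(b)\le|b-a|\tau$. Let $f_t$ be the function associated with $\phi+tu$ by \eqref{eq:legendre}, and let $v=t(u(b)-u(a))$. Testing the maximum at $a$ and $b$ gives $f_{\pm t}\ge a\cdot x\pm tu(a)+(z\pm v)_+$. Hence $f_t+f_{-t}-2f\ge(|v|-|z|)_+$ on $\Om$, and
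\[
\int(|v|-|z|)_+\,d\mu\le B(\phi+tu|\phi)+B(\phi-tu|\phi)\le Lt^2\norm u^2 .
\]
As a function of $\tau$, the left side has integral $v^2/|b-a|$ and vanishes outside an interval of length $\diam(\Om)+2|v|/|b-a|$. Integrate over this interval, divide by $t^2$, and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If the infimum is positive, then $w(R)\ge c(1+R)^{d+1}$ for all $R\ge0$. Smoothness follows from Theorem~\ref{thm:main} and \eqref{eq:sobolev}.

Conversely, choose a real Schwartz function $u_0$ with $u_0(0)\ne u_0(e_1)$ whose Fourier transform is supported in the unit ball. Let $a$ be interior to $\Om$. For large $R$, apply Lemma~\ref{lem:two} with $b=a+e_1/R$ and $u=u_0(R(\cdot-a))$. Since $\norm u_w^2\le Cw(R)R^{-d}$, we obtain $w(R)\ge cR^{d+1}$. For bounded $R$, use $w(R)\ge w(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
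\textbf{Part (i).} We transport a thin plate onto a small cube. For $0<r<1/2$, let
\[
P=\diag\big((2r)^{d-1},(2r)^{-1},\dots,(2r)^{-1}\big),\qquad U=(0,r)^d,\qquad V=(\tfrac12,1)^d .
\]
Define $\xi_*(y)=\sum_ig_i(y_i)$, where $g_i'(0)=0$ and $g_i''=P_{ii}1_{(0,r)}+1_{(1/2,1)}$. Then $\xi_*$ is convex and $\nabla\xi_*$ takes values in $\Om$. Since $\det P=1$, the map $\nabla\xi_*$ is injective and volume preserving on $U\cup V$. Let $\nu$ be uniform on $U\cup V$, and let $\mu$ be uniform on its image. Both have density $m=(r^d+2^{-d})^{-1}\in[2^{d-1},2^d]$, and $\phi_*=\frac12|y|^2-\xi_*$ is optimal.

Fix a nonzero $u_0\in C_c^\infty((0,1)^d)$. Put $u=u_0(\cdot/r)$ and $\phi_t=\phi_*+tu$. For small $|t|$, the function $\xi_*-tu$ is convex, and its gradient is a diffeomorphism from $U$ onto $\nabla\xi_*(U)$. So $\phi_t$ is $c$-concave, and $\rho_{\phi_t}$ equals $m\det(P-tD^2u)$ on $U$ and $\nu$ elsewhere. Thus
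\[
\rho_{\phi_t}-\nu=tF+O(t^2),\qquad F=-m\tr(P^{-1}D^2u),
\]
where the remainder is a polynomial in $t$ with coefficients in $C_c^\infty(U)$. Let $Q=\int uF=m\int\nabla u\cdot P^{-1}\nabla u$, and let $\phi'=\phi_t+\sigma(1-\Delta)^{-s}(\nu-\rho_{\phi_t})$. Concavity at $\phi_{-t}$ and at $\phi_t$ gives
\begin{align*}
J(\phi')&\le J(\phi_{-t})+\int(\phi'-\phi_{-t})\,d(\nu-\rho_{\phi_{-t}})\\
&\le J(\phi_*)+t^2\big(2Q-\sigma\norm F_{H^{-s}}^2\big)+O(t^3),\\
J(\phi_*)&\le J(\phi_t)-t\int u\,d(\nu-\rho_{\phi_t})=J(\phi_t)+t^2Q+O(t^3).
\end{align*}
Since $\norm F_{H^{-s}}\ge Q/\norm u_{H^s}$, we have $J(\phi')<J(\phi_t)$ for small $t>0$ provided that $\sigma Q>3\norm u_{H^s}^2$. Now $Q\ge c/r$, while $\norm u_{H^s}^2\le Cr^{d-2s}$ and $d-2s>-1$. So the condition holds for small $r$.

\textbf{Part (ii): the target.} We use a self-similar construction, in the spirit of Wang's counterexamples for the Monge--Amp\`ere equation \cite{Wang}. Let $A=\diag(a^{-1},a,1,\dots,1)$ with $1<a<2$. Let $\zeta$ be smooth, compactly supported in the open unit ball, and equal to $1$ on $\{|y|\le1/2\}$. If $a$ is close enough to $1$, the function
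\[
\chi(y)=\tfrac12|y|^2+\tfrac12\zeta(y)\big(|Ay|^2-|y|^2\big)
\]
satisfies $D^2\chi>0$ and $|\det D^2\chi-1|\le\eta$. Set $\chi_0=\frac12|y|^2$ and
\[
\chi_{j+1}(y)=\begin{cases}\frac1{16}\chi_j(4Ay)&\text{if }|Ay|<1/4,\\ \chi(y)&\text{otherwise.}\end{cases}
\]
Both expressions equal $\frac12|Ay|^2$ near the interface. Since $\det A=1$, induction shows that $\chi_j$ is smooth, that $D^2\chi_j>0$ and $|\det D^2\chi_j-1|\le\eta$, and that $D^2\chi_j=A^{2j}$ near the origin. With $y_0$ the center of $\Om$, let
\[
\xi_*(y)=\tfrac12|y|^2+\tfrac1{16}(\chi_j-\chi_0)\big(4(y-y_0)\big),\qquad\nu=\det D^2\xi_* .
\]
Then $\nabla\xi_*$ is a diffeomorphism of $\Om$ that pushes $\nu$ to $\mu\equiv1$, so $\xi_*$ is optimal. On a ball $U$ around $y_0$ we have $D^2\xi_*=P:=A^{2j}$ and $\nu=1$. Write $\Lambda=a^{2j}=1/P_{11}$.

\textbf{Part (ii): the iteration.} Extend potentials and densities to $\R^d$ by reflection in the faces of $\Om$. Consider the smooth functions $\xi$ with $D^2\xi>0$ for which $\xi-\frac12|y|^2$ is invariant under these reflections. This class contains $\xi_*$ and is preserved by the Legendre transform. For such $\xi$, the derivative $\partial_i\xi$ is increasing in $y_i$ and equals $y_i$ when $y_i\in\{0,1\}$. So $\nabla\xi$ maps $\Om$ onto $\Om$, and the $c$-transform is the Legendre transform. The Neumann problem becomes a periodic one. Near $\xi_*$, the iteration \eqref{eq:bfm} thus consists of the two maps
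\[
\xi\mapsto\xi+\sigma\Delta^{-1}(\nu-\det D^2\xi),\qquad f\mapsto f+\sigma\Delta^{-1}\big(1-\nu(\nabla f)\det D^2f\big),
\]
each followed by a Legendre transform. It fixes $\xi_*$ and sends smooth curves through $\xi_*$ to smooth curves.

Start from $\xi_*+tu$, where $\hat u=|k|^2|P^{-1}k|^2\hat g$ and $g\in C_c^\infty(U)$. Put $p(k)=k\cdot P^{-1}k$. To first order in $t$, the first map multiplies $\hat u$ by $1-\sigma p(k)/|k|^2$. The Legendre transform changes the sign of the perturbation and composes it with $(\nabla\xi_*)^{-1}$, which turns the frequency $k$ into $P^{-1}k$. The second map then multiplies by $1-\sigma p(k)/|P^{-1}k|^2$. Our choice of $u$ cancels both denominators. Hence the first-order terms stay compactly supported in $U$ or $\nabla\xi_*(U)$, where the coefficients are constant, and these formulas are exact. The iteration returns $\xi_*+tv+O(t^2)$, where $v\in C_c^\infty(U)$ and
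\[
\hat v=\big(|k|^2-\sigma p(k)\big)\big(|P^{-1}k|^2-\sigma p(k)\big)\hat g .
\]

Along a smooth curve $\xi_t=\xi_*+tv+O(t^2)$, the derivative of the gap is $\int\partial_t\xi_t\,(\nu-\det D^2\xi_t)=tQ(v)+O(t^2)$, where $Q(v)=\int\nabla v\cdot P^{-1}\nabla v$. So $\gap(\phi_1)/\gap(\phi_0)\to Q(v)/Q(u)$ as $t\to0$. Now take $g=g_0(y)\cos(Ny_1)$ with a fixed nonzero $g_0\in C_c^\infty(U)$. Both $u$ and $v$ are obtained from $g$ by homogeneous constant-coefficient operators of order four. As $N\to\infty$, the ratio $Q(v)/Q(u)$ therefore tends to the squared ratio of their symbols at $e_1$, which is
\[
(1-\sigma\Lambda)^2(1-\sigma/\Lambda)^2 .
\]
This exceeds $\Gamma$ for large $j$. We choose $j$, then $N$, and then let $t$ be small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
\textbf{Step 1: reduction to a network.} Let $Y'=\{y_i\}$ be a finite subset of $Y$. For $\eps>0$, define
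\[
G_\eps(\phi)=-\eps\int\log\sum_ie^{(\phi(y_i)-h(y_i-x))/\eps}\,d\mu(x).
\]
Let $\gamma_i(x)$ be the $i$th term of the sum divided by the whole sum. Put $\omega_{ij}=\gamma_i\gamma_j/\eps$ and $w_{ij}=\int_\Om\omega_{ij}\,dx$. Differentiating twice gives
\[
-\frac{d^2}{dt^2}G_\eps(\phi+tu)\Big|_{t=0}\le\norm\mu_\infty\,Q(u),\qquad Q(u):=\sum_{i<j}w_{ij}\big(u(y_i)-u(y_j)\big)^2 .
\]
For (i) and (ii) it suffices to prove $Q(u)\le C\norm u^2$, uniformly in $Y'$, $\eps$ and $\phi$. Indeed, $t\mapsto G_\eps(\phi+tu)+\frac12C\norm\mu_\infty\norm u^2t^2$ is then convex. Letting $\eps\to0$, and then letting $Y'$ become dense in $Y$, shows the same with $J$ in place of $G_\eps$. Smoothness follows by comparing this function with its tangent at $t=0$.

Think of the $w_{ij}$ as spring constants. The tension across the hyperplane $\{y\cdot e=t\}$ is
\[
\tau(e,t)=\sum_{y_j\cdot e\le t<y_i\cdot e}w_{ij}\,(y_i-y_j)\cdot e .
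\]
For a function of the form $u(y)=g(y\cdot e)$, the Cauchy--Schwarz inequality on each spring gives
\begin{equation}\label{eq:ridge}
Q(u)\le\int_\R g'(t)^2\,\tau(e,t)\,dt .
\end{equation}
To bound $\tau$, put $q_i(x)=\nabla h(y_i-x)$ and note that $\nabla\gamma_i=\sum_j\omega_{ij}(q_i-q_j)$. For any $C^1$ vector fields $\theta_i$ on $\Om$, the divergence theorem and $\sum_i\gamma_i=1$ yield
\begin{equation}\label{eq:test}
\begin{aligned}
\int_\Om\sum_{i<j}\omega_{ij}\,(\theta_i-\theta_j)\cdot(q_i-q_j)\,dx&=\int_\Om\sum_i\theta_i\cdot\nabla\gamma_i\,dx\\
&\le|\partial\Om|\max_i\norm{\theta_i}_\infty+|\Om|\max_i\norm{\dive\theta_i}_\infty .
\end{aligned}
\end{equation}

\textbf{Step 2: proof of (i).} Let $A_i(x)=D^2h(y_i-x)^{-1}$. By compactness and Taylor's formula, there are $\lambda,C_0>0$ such that $(y_i-y_j)\cdot(q_i-q_j)\ge\lambda|y_i-y_j|^2$ and
\[
|A_i(q_i-q_j)-(y_i-y_j)|+|(A_i-A_j)(q_i-q_j)|\le C_0|y_i-y_j|^2 .
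\]
Take $\theta_i=1_{\{y_i\cdot e>t\}}A_ie+(C_0/\lambda)y_i$. Then $(\theta_i-\theta_j)\cdot(q_i-q_j)$ is nonnegative for every pair, and it is at least $(y_i-y_j)\cdot e$ when $y_j\cdot e\le t<y_i\cdot e$. So \eqref{eq:test} gives $\tau(e,t)\le C_1$ for all $e$ and $t$.

Since $\cE$ is positive definite, any $u$ agrees on $Y'$, up to a constant, with $Km$ for some $m$ of mass zero supported on $Y'$. From $\cE(m)=\int u\,dm$ we get $\cE(m)\le\norm u_\cH^2$. Moreover $Km(y)=\int g_e(y\cdot e)\,de$, where $g_e(t)=-\int|t-y'\cdot e|\,dm(y')$ has derivative $2M(e,t)$. By the convexity of $Q$, \eqref{eq:ridge} and \eqref{eq:slice},
\[
Q(u)\le4\kappa_dC_1\iint M(e,t)^2\,dt\,de\le2\kappa_dC_1\norm u_\cH^2 .
\]

\textbf{Step 3: proof of (ii).} Each function $|z_a|^{p_a}/p_a$ is $\lambda$-strongly convex on the relevant bounded interval, for some $\lambda>0$. Taking $\theta_i=1_{\{y_i\cdot e_a>t\}}e_a$ in \eqref{eq:test} gives $\tau(e_a,t)\le|\partial\Om|/\lambda$ for each coordinate vector $e_a$. For a Schwartz function $u$, define $g_a$ by $g_a'(t)=\sup_{y_a=t}|\partial_au(y)|$. Integrating along a segment gives $|u(y)-u(y')|\le\sum_a|g_a(y_a)-g_a(y_a')|$. By \eqref{eq:ridge},
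\[
Q(u)\le C\sum_a\int_\R g_a'(t)^2\,dt\le C\norm u_{H^s}^2 .
\]
The last step uses the embedding $H^{s-1}(\R^{d-1})\subset L^\infty$ on each hyperplane, which holds because $s-1>(d-1)/2$. The bound extends to all $u\in H^s$ by density.

\textbf{Step 4: proof of (iii).} Say $p=p_1>2$, and let $p'=p/(p-1)<2$. Take $\phi=0$ and $u(y)=y_1$, so that $\phi^c=0$ and $\rho_\phi=\mu$. For $t>0$ we always have $(tu)^c(x)\le-tx_1$. If $x+t^{1/(p-1)}e_1\in\Om$, testing at this point gives $(tu)^c(x)\le-tx_1-t^{p'}/p'$. Hence $B(tu|0)\ge(1-o(1))\,t^{p'}/p'$ as $t\to0$, which is not $O(t^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
The first inequality is \eqref{eq:ascent}. For the second, let $m=\nu-\rho_\phi$ and $m'=\rho_{\phi'}-\rho_\phi$. By \eqref{eq:sum} and the lower bound in Theorem~\ref{thm:main}(ii), $\sigma\int Km\,dm'\ge\cE(m')/L(\mu)$. So $\int Km\,dm'\ge\cE(m')$, and
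\[
\cE(m-m')=\cE(m)-2\int Km\,dm'+\cE(m')\le\cE(m)-\cE(m').
\]
Along the iteration, the numbers $\cE(\nu-\rho_{\phi_k})$ are thus nonincreasing, and their sum is at most $2\gap(\phi_0)/\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Apply Lemma~\ref{lem:two} to neighboring points $a,b$ and $u=1_{\{a\}}$. This gives $1\le L\sqrt d\,N^{-1}\cdot2dN^{2-d}$, which is the lower bound.

For the upper bound, let $\zeta$ be smooth and supported in $(-1,1)^d$, with integer translates summing to $1$. The function $\tilde u=\sum_{y\in Y}u(y)\zeta(N(\cdot-y))$ agrees with $u$ on $Y$. On each grid cell it depends only on the values at the vertices, and it is constant if they are equal. Hence $\norm{D^j\tilde u}_{L^2(\Om)}\le CN^{j-1}\norm u_N$ for $1\le j\le d$. Subtract the mean of $\tilde u$, use Poincar\'e's inequality, and apply Stein's extension operator, which is bounded from $H^j(\Om)$ to $H^j(\R^d)$ for every $j$ \cite[Chapter~VI]{Stein}. By \eqref{eq:sobolev}, the extension $v$ satisfies
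\[
\norm u_\cH^2\le C\norm v_{H^{(d+1)/2}}^2\le C\norm v_{H^1}\norm v_{H^d}\le CN^{d-1}\norm u_N^2 .
\]
Theorem~\ref{thm:main} concludes the proof.
\end{proof}

For the convergence rates, we trap $c$-concave functions between elements of $\cH$. Let $\omega(\delta)$ equal $1$ if $d=1$, $\log(1/\delta)$ if $d=2$, and $\delta^{2-d}$ if $d\ge3$.

\begin{lemma}\label{lem:bracket}
Let $\phi$ be $c$-concave and let $0<\delta\le1/2$. There are functions $\phi^-\le\phi\le\phi^+$ on $Y$ such that
\[
\norm{\phi^\pm}_\cH^2\le C\omega(\delta),\qquad\int(\phi^+-\phi^-)\,d\nu\le C\delta^\beta .
\]
\end{lemma}

\begin{proof}
The function $\xi=\frac12|y|^2-\phi$ is a maximum of affine functions with slopes in $\Om$. It therefore extends to a convex Lipschitz function on $\R^d$, and we may assume that $\xi(0)=0$. Let $\zeta$ be a smooth even probability density supported in the unit ball, and let $\xi_\delta(y)=\int\xi(y+\delta z)\zeta(z)\,dz$. The function $\delta\mapsto\xi_\delta(y)$ is convex and even, so
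\[
2\xi_\delta-\xi_{2\delta}\le\xi\le\xi_\delta .
\]
We take $\phi^-=\frac12|y|^2-\xi_\delta$ and $\phi^+=\frac12|y|^2-2\xi_\delta+\xi_{2\delta}$.

Let $g$ be the product of $\xi$ with a fixed smooth cutoff that equals $1$ within distance $1$ of a ball containing $Y$. Then $\xi_\delta=g_\delta$ and $\xi_{2\delta}=g_{2\delta}$ on $Y$. Since $\xi$ is convex and Lipschitz, $\norm{\nabla g}_\infty\le C$ and $D^2g$ is a measure of mass at most $C$. Consequently $\norm{g_\delta-g}_\infty\le C\delta$ and $\norm{g_\delta-g}_{L^1}\le C\delta^2$, which proves the second estimate.

The same two bounds give $\norm{\nabla g(\cdot+z)-\nabla g}_{L^2}^2\le C|z|$. Taking $z=e_i/(2R)$ and using Plancherel's theorem, we get $\int_{R\le|k|\le2R}|\hat g|^2\le CR^{-3}$. As $\hat\zeta$ decays rapidly,
\[
\norm{g_\delta}_{H^{(d+1)/2}}^2\le C+C\sum_{R=1,2,4,\dots}R^{d-2}\min\big(1,(R\delta)^{-d}\big)\le C\omega(\delta),
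\]
and likewise for $g_{2\delta}$. The first estimate now follows from \eqref{eq:sobolev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We will use the elementary bound
\begin{equation}\label{eq:opt}
\inf_{0<\delta\le1/2}\big(\delta^\beta+\omega(\delta)/n\big)\le C\,r(n).
\end{equation}

\textbf{Part (i).} Fix $\delta$ and let $v=\phi_*^--\phi_k^+$, so that $v\le\phi_*-\phi_k$. By concavity and Lemma~\ref{lem:bracket},
\begin{align*}
\gap(\phi_k)&\le\int(\phi_*-\phi_k)\,d(\nu-\rho_{\phi_k})\\
&\le\int v\,d(\nu-\rho_{\phi_k})+\int(\phi_*-\phi_k-v)\,d\nu\le\big(C_1\omega(\delta)\,\cE(\nu-\rho_{\phi_k})\big)^{1/2}+C_1\delta^\beta .
\end{align*}
The sequence $b_k=\gap(\phi_k)-C_1\delta^\beta$ is nonincreasing by Proposition~\ref{prop:ascent}. If $b_n>0$, the same proposition gives $b_{k+1}\le b_k-\lambda b_k^2$ for $k<n$, where $\lambda=\sigma/(2C_1\omega(\delta))$. Then $1/b_{k+1}\ge1/b_k+\lambda$. In all cases $b_n\le1/(\lambda n)$, and we conclude with \eqref{eq:opt}.

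\textbf{Part (ii).} Let $I(\psi)=\int\psi\,d\mu+\int\psi^c\,d\nu$. Since $\phi^{cc}\ge\phi$ and $\psi^{cc}\ge\psi$, we have $I(\phi^c)\ge J(\phi)$ and $J(\psi^c)\ge I(\psi)$. Proposition~\ref{prop:ascent} applies to $I$ with the roles of $\mu$ and $\nu$ exchanged. As in \cite{JL}, it follows that
\[
J(\phi_{k+1})\ge I(\psi_{k+1})\ge I(\psi_{k+\frac12})\ge J(\phi_{k+\frac12}).
\]
Each $\phi_{k+1}$ is $c$-concave by construction.

\textbf{Part (iii).} We repeat the standard argument, with an arbitrary $v\in\cH$ in place of a maximizer. Let $a_k=\sigma(k+1)/2$ and $A_k=\sigma k(k+1)/4$. Then $A_{k+1}=A_k+a_k$, $\theta_k=a_k/A_{k+1}$ and $L(\mu)A_{k+1}\theta_k^2\le1$. Let $\ell\ge J$ be the affine functional tangent to $J$ at $\bar\phi_k$. Since $\phi_{k+1}-\bar\phi_k=\theta_k(z_{k+1}-z_k)$, Theorem~\ref{thm:main} gives
\begin{align*}
A_{k+1}J(\phi_{k+1})&\ge A_k\ell(\phi_k)+a_k\ell(z_{k+1})-\tfrac12\norm{z_{k+1}-z_k}_\cH^2\\
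&=A_k\ell(\phi_k)+a_k\ell(v)+\tfrac12\norm{v-z_{k+1}}_\cH^2-\tfrac12\norm{v-z_k}_\cH^2 .
\end{align*}
The equality uses $a_k(\ell(z_{k+1})-\ell(v))=\langle z_{k+1}-z_k,z_{k+1}-v\rangle_\cH$. Bounding $\ell$ below by $J$ and summing over $k<n$, we obtain
\[
J(v)-J(\phi_n)\le\frac{2\norm v_\cH^2}{\sigma n(n+1)} .
\]
Take $v=\phi_*^-$. Since $v\le\phi_*$, we have $v^c\ge\phi_*^c$, and so $J(v)\ge J(\phi_*)-C\delta^\beta$. Therefore $\gap(\phi_n)\le C(\delta^\beta+\omega(\delta)/n^2)$, and \eqref{eq:opt} completes the proof.
\end{proof}

\end{document}
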